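# A Polynomial-Time Two-Step Method for Implicit Complementarity Problems of Block $H_+$-Matrices with Bounded Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider implicit complementarity problems whose unknowns form blocks of size at most $d$, whose matrix is a block $H_+$-matrix, and whose obstacle is a maximum-norm contraction acting within each block. Neither convexity nor monotonicity is assumed. For every fixed $d$, we give a deterministic method whose work is polynomial in the dimension and in the logarithms of a condition number and of the accuracy. For rational piecewise affine data it finds the exact solution in polynomial time. As a consequence, turn-based zero-sum stochastic games with rational data, discounted or limiting-average, are solvable in polynomial time when the state consists of an arbitrary uncontrolled finite Markov chain and a controlled part with at most $d$ values. The degree of the polynomial grows with $d$.

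*2020 Mathematics Subject Classification.* 90C33, 65H10, 91A15, 68Q25.

*Keywords.* Implicit complementarity problem; block $H_+$-matrix; stochastic game; polynomial time.

## 1. Introduction

Complementarity problems in which the obstacle depends on the unknown arise in stochastic control, where the obstacle is the value obtained by intervening [1]. Given $A\in\mathbb R^{N\times N}$, $q\in\mathbb R^N$ and $m:\mathbb R^N\to\mathbb R^N$, the implicit complementarity problem (ICP) asks for $u$ such that

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0. \tag{1}$$

For constant $m$, this is a linear complementarity problem (LCP). If $A$ is an $H_+$-matrix, it can be solved in polynomial time by pivoting [2], or iteratively by Bai's modulus-based splitting methods [3]. A recent survey is [4].

For general $m$, Pang [5] analyzed a basic iteration. Modulus-based methods were developed by Hong and Li [6], Cao and Wang [7], and Jia and Wang [8]. The convergence theorems of [8] assume that $A$ is an $H_+$-matrix and that $|m(a)-m(b)|\le l|a-b|$ componentwise, with $l$ small. This forces $m_i$ to depend on $u_i$ alone. For $l<1$, each $u_i-m_i(u_i)$ is then increasing with a single zero, so (1) is a translated LCP.

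In switching problems, by contrast, each point carries one unknown for each of $d$ regimes, and the obstacle couples these unknowns. When two opposing players can intervene, it is also nonconvex. We ask whether the $H_+$-structure still makes (1) tractable in this situation.

The question leads to stochastic games [9], whose polynomial-time solvability is a long-standing open problem even in the turn-based case [10]. Polynomial algorithms are known for turn-based games with a fixed discount factor [11], for discounted games in which one player controls all transitions [12], and for a fixed number of states [13]. They are also known for simple stochastic games with few random vertices [14] or a bounded feedback vertex set [15].

Fixed points of maximum-norm contractions can be approximated in polynomial time in fixed dimension [16]. In arbitrary dimension, polynomially many evaluations suffice [17], but that result does not bound the running time polynomially. Quasipolynomial algorithms were announced in 2026, by Soleymani and Farina among others; see [18, Section 1.2]. The interior point bound of [18] is linear in $1/(1-\gamma)$ for discount factor $\gamma$. To our knowledge, no earlier result gives polynomial time for the problems considered here. They have arbitrarily many states, random transitions and cycles, and both players influence the transitions.

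In this paper, we answer the question affirmatively for every fixed $d$, with the two hypotheses of [8] imposed block by block and with any $l<1$. The main result, Theorem 4.1, is more general. Suppose that a mapping acts on $n$ blocks of size at most $d$. Suppose also that its Lipschitz constants between blocks, in the maximum norm, are bounded by a known matrix $P$ with $\rho(P)<1$. Let $K$ be the sum of the entries of $(I-P)^{-1}$. Then the fixed point can be found, with error at most $\varepsilon$ times the initial residual, using

$$\bigl(Cnd^2\log^2(2dK)\bigr)^d\log(2/\varepsilon)$$

evaluations and linear solves of order at most $n$. Here and below, $C$ is an absolute constant and logarithms have base 2.

Two ingredients are classical: recursion on the dimension with bisection [16], and scaling of excesses as in network flow algorithms [19]. The new step removes one coordinate from every block simultaneously while keeping all residuals under control. The recursion therefore has depth $d$, however many blocks there are.

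Section 2 collects notation and lemmas. The method is described in Section 3 and analyzed in Section 4. Section 5 treats stochastic games and examples.

## 2. Preliminaries

Vector inequalities, absolute values, maxima and minima are componentwise. We write $e$ for the vector of ones, $s^+=\max(s,0)$, and $\rho$ for the spectral radius. The indices $1,\dots,N$ are partitioned into blocks $I_1,\dots,I_n$ of size at most $d$. Define $[u]\in\mathbb R^n$ by

$$[u]_x=\max_{i\in I_x}|u_i|,$$

with $[u]_x=0$ if $I_x$ is empty. We use the following classes.

- $A$ is an *$H_+$-matrix* if its diagonal part $D$ is positive and $\rho(|I-D^{-1}A|)<1$.
- $A$ is a *block $H_+$-matrix*, with respect to a given positive diagonal matrix $\Omega$, if $\rho(J)<1$, where
$$J_{xy}=\|(I-\Omega^{-1}A)_{I_xI_y}\|_\infty .$$
This is a maximum-norm variant of block diagonal dominance [20].
- Let $P\in\mathbb R^{n\times n}$ satisfy $P\ge0$ and $\rho(P)<1$. A mapping $G:\mathbb R^N\to\mathbb R^N$ is a *$P$-contraction* (compare [21, Section 13.1]) if
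$$[G(u)-G(v)]\le P[u-v]\quad\text{for all }u,v.$$

For $d=1$ and $\Omega=D$, the first two classes coincide. For $P$ and $G$ as above, put

$$\mu=(I-P^T)^{-1}e,\qquad K=e^T\mu,\qquad r(u)=G(u)-u. \tag{2}$$

**Lemma 2.1.** *We have $e\le\mu\le Ke$ and $\mu^TP=\mu^T-e^T$. If $a\le Pa+b$, then $e^Ta\le\mu^Tb$. A $P$-contraction has a unique fixed point $u^*$, and*

$$\|u-u^*\|_\infty\le K\|r(u)\|_\infty .$$

*Proof.* The first assertions follow from $\mu=\sum_{k\ge0}(P^T)^ke$. Multiplying $(I-P)a\le b$ by $\mu^T$ gives the next one. Since $\mu^TP\le(1-1/K)\mu^T$, the mapping $G$ is a contraction in the norm $\mu^T[u]$. The error bound follows from $[u-u^*]\le P[u-u^*]+[r(u)]$. □

**Lemma 2.2.** *For $g\ge0$, let $\Pi_g(s)=\frac12(|s+g|-|s-g|)$ be the projection of $s\in\mathbb R$ onto $[-g,g]$. Then*

$$|s-\Pi_g(s)|=(|s|-g)^+,\qquad |\Pi_g(s)-\Pi_{g'}(s')|\le|s-s'|+|g-g'|.$$

*Proof.* Both statements follow from $\Pi_g(s)=\max(-g,\min(s,g))$. □

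The block form of the Lipschitz hypothesis of [8] is

$$[m(u)-m(v)]\le l\,[u-v]\quad\text{for all }u,v. \tag{3}$$

It says that $m$ acts within each block, where it is $l$-Lipschitz in the maximum norm.

**Lemma 2.3.** *Let $A$ be a block $H_+$-matrix, and let (3) hold with $0\le l<1$. The solutions of (1) are exactly the fixed points of*

$$G(u)=\max\bigl(m(u),\;u-(1-l)\Omega^{-1}(Au+q)\bigr). \tag{4}$$

*This mapping is a $P$-contraction for $P=lI+(1-l)J$. Moreover,*

$$K=\frac{\kappa}{1-l},\qquad\text{where }\ \kappa=e^T(I-J)^{-1}e .$$

*Proof.* We have $u-G(u)=\min(u-m(u),(1-l)\Omega^{-1}(Au+q))$, which proves the equivalence. The linear part of the second argument in (4) is $lI+(1-l)(I-\Omega^{-1}A)$. Thus, on block $x$, both arguments change by at most $(P[u-v])_x$ when $u$ is replaced by $v$. So does their maximum. Finally, $\rho(P)\le l+(1-l)\rho(J)<1$ and $I-P=(1-l)(I-J)$. □

## 3. The recursive two-step method

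We first recall the standard iteration. For (4), it is a damped projected splitting method of Jacobi type.

**Method 3.1.** (Fixed-point iteration)

**Step 1.** Choose $z$ and a tolerance $\eta>0$.

**Step 2.** If $\|r(z)\|_\infty\le\eta$, return $z$. Otherwise set $z:=G(z)$ and repeat.

**Remark 3.2.** Already for $G(u)=\gamma u+1$ on $\mathbb R$, with $\gamma$ close to 1, this method needs order $K=1/(1-\gamma)$ steps to halve the error. That number can be exponential in the length of the input.

For the new method, fix $P$, $\mu$, $K$ and $d$ throughout the recursion. Let $Q$ be the least power of two with $Q\ge64d^2K^2$. The *excess* of an index $i\in I_x$ is

$$\xi_i(u)=\mu_x|r_i(u)|,$$

where $r$ is the residual of the mapping in the current call.

**Method 3.3.** (The recursive two-step method $\mathrm{RTS}(G,z,\eta)$)

**Step 1.** If there are no unknowns, or if $\|r(z)\|_\infty\le\eta$, return $z$.

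**Step 2.** Choose the scale and the pivots.

(1) Let $\xi_{\max}=\max_i\xi_i(z)$, attained in block $x_0$. If $\delta$ is not yet defined in this call, or if $\xi_{\max}\le3\delta$, let $\delta$ be the integer power of two with $3\delta<\xi_{\max}\le6\delta$. Put $\theta=\delta/Q$.

(2) Let $S$ be the set of blocks containing an index of excess at least $\delta$. In each block $x\in S$, choose a *pivot* $i(x)$ of largest excess, and put $\sigma_x=\operatorname{sign}r_{i(x)}(z)$. Let $F$ consist of the other indices in these blocks.

**Step 3.** (Linear half-step.) Set $c_x=0$ for $x\notin S$, and solve

$$\mu_x\bigl((I-P)c\bigr)_x=\delta\,\mathbf 1_{x=x_0}\qquad(x\in S). \tag{5}$$

**Step 4.** (Nonlinear half-step.) A *trial* with parameter $t\in[0,1]$ consists of the following operations.

(1) Put $g_x=\theta\lfloor tc_x/\theta\rfloor$. For $v\in\mathbb R^F$, define the full vector $U(v)$ by

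$$U_i(v)=\begin{cases}v_i,&i\in F,\\ z_i+\sigma_xg_x,&i=i(x),\ x\in S,\\ z_i,&\text{otherwise.}\end{cases}$$

(2) Define

$$G^t_j(v)=z_j+\Pi_{g_x}\bigl(G_j(U(v))-z_j\bigr)\qquad(j\in F\cap I_x). \tag{6}$$

Compute $v=\mathrm{RTS}(G^t,z_F,\theta)$ and $u=U(v)$.

(3) Compute

$$\lambda_x=\xi_{i(x)}(z)-\mu_x\sigma_xr_{i(x)}(u),\qquad \lambda=\max_{x\in S}\lambda_x. \tag{7}$$

Accept the trial if $\delta/2\le\lambda\le\delta$.

First try $t=1$. If it is not accepted, start from $t^-=0$, $t^+=1$ and try midpoints until one is accepted. A rejected midpoint replaces $t^-$ if $\lambda<\delta/2$, and replaces $t^+$ if $\lambda>\delta$.

**Step 5.** Replace $z$ by the accepted vector $u$, and return to Step 1.

**Remark 3.4.** We call one pass through Steps 2–5 a *move*. The vector $tc$ gives the radii of a box around $z$. On each block of $S$, equation (5) makes the radius at least as large as any change of $G$ inside the box. Up to rounding, a coordinate of such a block cannot gain excess if it solves the projected equation (6). Neither can a pivot, as long as its residual keeps its sign. The bisection preserves these signs and ensures that some pivot loses a definite amount of excess.

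## 4. Convergence theorems

We first analyze Method 3.3 for an arbitrary $P$-contraction. Put

$$\ell=\log(4KQ)\le9+2\log d+3\log K .$$

**Theorem 4.1.** *Let $G$ be a $P$-contraction on $n$ blocks of size at most $d$, with $P$ given. Let $0<\varepsilon<1$ and $R=\|r(u^0)\|_\infty>0$. Then $\mathrm{RTS}(G,u^0,\varepsilon R/K)$ returns $u$ with*

$$\|r(u)\|_\infty\le\varepsilon R/K,\qquad \|u-u^*\|_\infty\le\varepsilon R .$$

*It uses at most $2W+1$ evaluations of $G$ and $W+1$ linear solves of order at most $n$, where*

$$W=(41nd^2\ell^2)^d\log(2/\varepsilon).$$

*Suppose also that $P$, $u^0$ and $\varepsilon$ are rational, and that $G$ maps rational vectors to rational vectors in polynomial time. Then, for fixed $d$, the method runs in polynomial time in the bit model.*

*Proof.* By Lemma 2.2, the mapping $G^t$ is a $P$-contraction for the blocks $F\cap I_x$. Every nonempty block has lost at least one index. By induction on the largest block size, we may therefore assume that each inner call terminates. By Step 1, its output satisfies

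$$\|G^t(v)-v\|_\infty\le\theta. \tag{8}$$

*(a) The linear half-step.* Since $\rho(P_{SS})\le\rho(P)<1$, system (5) has a unique solution, and $c\ge0$. The identity $\mu^T(I-P)c=e^Tc$ becomes

$$e^Tc+\sum_{x\notin S}\mu_x(Pc)_x=\delta. \tag{9}$$

In particular, $0\le g\le c\le\delta e$.

*(b) Residuals after a trial.* By (6) and (8), $[u-z]\le g+\theta e$. Hence

$$[G(u)-G(z)]\le a:=tPc+\theta Pe .$$

Put $h_x=\theta\mu_x((Pe)_x+2)$. Lemma 2.1 gives

$$\sum_xh_x\le3K\theta. \tag{10}$$

Since $g_x\ge tc_x-\theta$, equation (5) yields

$$\mu_x(a_x-g_x+\theta)\le h_x-t\delta\,\mathbf 1_{x=x_0}\qquad(x\in S). \tag{11}$$

For a pivot $i=i(x)$, we have $\sigma_xr_i(u)\le|r_i(z)|+a_x-g_x$. Therefore

$$\lambda_x\ge t\delta\,\mathbf 1_{x=x_0}-h_x. \t{12}$$

For $j\in F\cap I_x$, Lemma 2.2 and (8) give

$$|r_j(u)|\le\theta+\bigl(|G_j(u)-z_j|-g_x\bigr)^+\le\max\bigl(\theta,\ |r_j(z)|+a_x-g_x+\theta\bigr).$$

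Using (11) and $\mu_x\theta\le h_x$, we obtain

$$\xi_j(u)\le\xi_j(z)+h_x. \tag{13}$$

For $i\in I_x$ with $x\notin S$, we have $u_i=z_i$ and $\xi_i(z)<\delta$. Thus, by (9),

$$\xi_i(u)\le\xi_i(z)+t\mu_x(Pc)_x+h_x\le2\delta+h_x. \tag{14}$$

*(c) The bisection terminates.* Consider two trials of the same move, with parameters $t,t'$ and outputs $u,u'$. We have $|g-g'|\le(|t-t'|\delta+\theta)e$. Lemma 2.2 and (8) therefore imply

$$[u-u']\le P[u-u']+(|t-t'|\delta+3\theta)e .$$

By Lemma 2.1, $e^T[u-u']\le K(|t-t'|\delta+3\theta)$. Consequently,

$$|\lambda-\lambda'|\le\mu^T(I+P)[u-u']\le2K^2(|t-t'|\delta+3\theta). \tag{15}$$

At $t=0$, a trial gives $u=z$ and $\lambda=0$. At $t=1$, (10) and (12) give $\lambda\ge\delta-3K\theta\ge\delta/2$. So, until a trial is accepted, $\lambda<\delta/2$ at $t^-$ and $\lambda>\delta$ at $t^+$.

If $\log Q$ midpoints were rejected, we would have $t^+-t^-=1/Q$. Then (15) would bound the difference of these two values by $8K^2\delta/Q\le\delta/8$, a contradiction. Hence a move uses at most $1+\log Q\le\ell$ trials.

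*(d) Each move makes progress.* For the current scale $\delta$, define

$$\Phi_1(u)=\sum_i\xi_i(u),\qquad \Phi_2(u)=\sum_i(\xi_i(u)-2\delta)^+,\qquad \Phi=\Phi_1+d\,\Phi_2 .$$

Let $u$ be accepted. For $x\in S$ we have $\lambda_x\le\delta\le\xi_{i(x)}(z)$. Thus $\sigma_xr_{i(x)}(u)\ge0$, and

$$\xi_{i(x)}(u)=\xi_{i(x)}(z)-\lambda_x .$$

Some pivot loses at least $\delta/2$ of its excess. Applying (12)–(14) to the other indices, and summing with (9) and (10), gives

$$\Phi_1(u)-\Phi_1(z)\le-\delta/2+dt\delta+3dK\theta. \tag{16}$$

The excess of $i(x_0)$ is greater than $3\delta$ before the move and greater than $2\delta$ afterwards. Its term in $\Phi_2$ therefore changes by $-\lambda_{x_0}\le-t\delta+h_{x_0}$. By (12)–(14), every other term increases by at most $h_x$, where $x$ is its block. Hence

$$\Phi_2(u)-\Phi_2(z)\le-t\delta+3dK\theta. \tag{17}$$

When (16) and $d$ times (17) are added, the terms containing $t$ cancel:

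$$\Phi(u)-\Phi(z)\le-\delta/2+6d^2K\theta\le-\delta/4 .$$

When a scale $\delta$ is first chosen, all excesses are at most $6\delta$. At that moment,

$$\Phi\le nd(6+4d)\delta\le10nd^2\delta .$$

Since $\Phi\ge0$, at most $40nd^2$ moves are made at that scale.

*(e) Counting.* Consider a call with initial residual norm $R'$ and tolerance $\eta'<R'$. Its scales are decreasing powers of two. The first is less than $KR'/3$. Whenever a scale is chosen, $6\delta\ge\xi_{\max}>\eta'$. Thus

$$\eta'/6<\delta<KR'/3, \tag{18}$$

and there are at most $2+\log(KR'/\eta')$ scales. In particular the call terminates, which completes the induction.

For an inner call made at scale $\delta$, (6) gives $R'\le\max_xg_x\le\delta$, while $\eta'=\delta/Q$. Such a call has at most $\ell$ scales. Let $W_k$ be the largest total number of trials, at all depths, in an inner call with blocks of size at most $k$. Then

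$$W_0=0,\qquad W_k\le40nd^2\ell^2(1+W_{k-1}),$$

so $1+W_k\le(41nd^2\ell^2)^k$.

The outermost call has at most $\ell+\log(1/\varepsilon)$ scales. The total number of trials is therefore at most

$$40nd^2\ell\bigl(\ell+\log(1/\varepsilon)\bigr)(41nd^2\ell^2)^{d-1}\le W .$$

Each trial needs one evaluation to start its inner call and one for (7). If the trial is accepted, the latter is reused in Step 1. Evaluating any inner mapping costs one evaluation of the original $G$. Each move needs one linear solve, and one more gives $\mu$. The error bound follows from Lemma 2.1.

*(f) Bit complexity.* By Cramer's rule, $\mu$ and $K$ have polynomial encoding length. By (18), a call made from a move at scale $\delta$ uses scales between $\delta/(6Q)$ and $K\delta$. Hence all values of $\delta$ and $\theta$ are powers of two between $\varepsilon R/(K(6Q)^d)$ and $K^dR$.

Every point at which $G$ is evaluated differs from $u^0$ by a sum of at most $W$ increments. The entries of an increment are integer multiples of some $\theta$, bounded in absolute value by the corresponding $\delta$. These points therefore have polynomial encoding length. The systems (5) can be solved exactly in polynomial time. For fixed $d$, the number $W$ is polynomial as well. □

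**Remark 4.2.** For $n=1$, polynomial solvability is known from [16]. For $d=1$, a $P$-contraction also contracts a weighted Euclidean norm, so ellipsoid methods apply [22]. That argument is unavailable for $d\ge2$. For example,

$$G(u_1,u_2)=\gamma\bigl(\max(u_1,u_2),\ |\max(u_1,u_2)|\bigr)$$

has the four Jacobians $\gamma(1,\pm1)^Te_k^T$, where $e_1,e_2$ are the coordinate vectors. By the parallelogram law, in every inner-product norm one of them has norm at least $\gamma\sqrt2$.

We now return to the ICP.

**Theorem 4.3.** *Let $A$ be a block $H_+$-matrix with respect to a given $\Omega$, with $n$ blocks of size at most $d$. Let $m$ satisfy (3) with $l$ given, and let $0<\varepsilon<1$. Put*

$$\kappa=e^T(I-J)^{-1}e,\qquad M_0=\max(\|m(0)\|_\infty,\|\Omega^{-1}q\|_\infty).$$

*(i) If $l<1$, then (1) has a unique solution $u^*$. A vector $u$ with $\|u-u^*\|_\infty\le\varepsilon M_0$ can be computed using*

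$$\Bigl(Cnd^2\log^2\frac{2d\kappa}{1-l}\Bigr)^d\log\frac2\varepsilon$$

*evaluations of $m$, products with $A$, and linear solves of order at most $n$.*

*(ii) Suppose that all data are rational and $l<1$. Suppose also that each $m_i$ is given by a formula of maxima and minima of affine functions of its block, each with a coefficient vector of 1-norm at most $l$. Then, for fixed $d$, the solution can be computed exactly in polynomial time.*

*(iii) Suppose that $l=1$ and that (1) has a solution $u^\circ$. Put $M=\max(M_0,\|m(u^\circ)\|_\infty)$. A vector $u$ with*

$$\mathrm{RES}(u):=\bigl\|\min\bigl(u-m(u),\,\Omega^{-1}(Au+q)\bigr)\bigr\|_\infty\le\varepsilon M$$

*can be computed using $(Cnd^2)^d\log^{2d+1}(2d\kappa/\varepsilon)$ of the operations in (i).*

*Proof.* (i) Apply Theorem 4.1 to (4) with $u^0=0$. Here $R\le M_0$. If $R=0$, then $0$ is already the solution.

(ii) At $u^*$, each component of (4) equals one of its defining affine functions. Thus $u^*=Bu^*+b$, where $[Bv]\le P[v]$ for all $v$. By Lemma 2.1, $I-B$ is nonsingular.

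Cramer's rule bounds the denominators of the entries of $u^*$ by $2^s$. Here $s$ is polynomial in the input length and can be computed without knowing which affine functions are selected. Approximate $u^*$ within $2^{-2s-2}$, and recover each entry by continued fractions [23, Chapter 6].

(iii) Put $l'=1-\varepsilon/(4\kappa)$, and let $u'$ solve the ICP with obstacle $l'm$. For the corresponding mapping (4), the residual at $u^\circ$ has norm at most $(1-l')M$. Lemmas 2.1 and 2.3 give $\|u'-u^\circ\|_\infty\le\kappa M$. Consequently,

$$\mathrm{RES}(u')\le(1-l')\|m(u')\|_\infty\le(1-l')(1+\kappa)M\le\varepsilon M/2 .$$

The function $\mathrm{RES}$ is Lipschitz with constant $\max(2,1+\|J\|_\infty)\le2\kappa$. It therefore suffices to approximate $u'$ by (i), with $\varepsilon/(4\kappa)$ in place of $\varepsilon$. □

## 5. Applications

Consider a finite zero-sum stochastic game with states $(x,a)$, where $1\le x\le n$ and $1\le a\le d$. The players choose actions $\alpha$ and $\beta$, and the maximizer receives $f(x,a,\alpha,\beta)$. The next state is $(y,b)$ with probability $\tau(y,b\mid x,a,\alpha,\beta)$.

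We say that the game has an *uncontrolled environment and $d$ regimes* if

$$\sum_b\tau(y,b\mid x,a,\alpha,\beta)=p_{xy} \tag{19}$$

does not depend on $a$, $\alpha$ or $\beta$. The Markov chain $(p_{xy})$ is arbitrary. The payoffs and the changes of regime may depend on the environment and on both players. The game is *turn-based* if at most one player has a choice in each state.

**Theorem 5.1.** *Fix $d$. For games satisfying (19) with rational data, there are deterministic algorithms for the following tasks.*

*(i) Given a rational discount factor $0\le\gamma<1$ in binary, compute the values within $\varepsilon$ and $\varepsilon$-optimal stationary strategies, in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(ii) For turn-based games, compute the exact values and optimal pure stationary strategies in polynomial time, for either the discounted or the limiting-average payoff.*

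*Proof.* By [9], the discounted value is the fixed point of

$$G_{x,a}(u)=\operatorname{val}_{\alpha,\beta}\Bigl(f(x,a,\alpha,\beta)+\gamma\sum_{y,b}\tau(y,b\mid x,a,\alpha,\beta)\,u_{y,b}\Bigr),$$

where $\operatorname{val}$ denotes the value of a matrix game. Linear programming evaluates $G$ exactly in polynomial time.

By (19), replacing $u$ by $v$ changes every entry of this matrix game by at most $\gamma\sum_yp_{xy}[u-v]_y$. Its value changes by no more. Hence $G$ is a $P$-contraction with $P=\gamma(p_{xy})$ and $K=n/(1-\gamma)$.

Theorem 4.1 gives $u$ with $\|r(u)\|_\infty\le\eta:=\varepsilon(1-\gamma)/2$ in polynomial time. Let each player use optimal mixed actions in the matrix games at $u$. Summing the discounted one-step inequalities shows that the maximizer guarantees at least $u-\eta e/(1-\gamma)$. Likewise, the minimizer concedes at most $u+\eta e/(1-\gamma)$. This proves (i).

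In a turn-based game, each component of $G$ is a maximum or a minimum of rational affine functions. The rounding argument of Theorem 4.3(ii) gives the exact discounted values. Actions attaining these maxima and minima form optimal strategies.

For the limiting average, we use a result of Andersson and Miltersen [24]. For every rational turn-based game, one can compute in polynomial time a discount factor whose optimal pure stationary strategies are also optimal for the limiting average. Choosing this discount factor does not affect (19). The average payoff of the resulting pair of strategies is then found by linear algebra. □

**Example 5.2.** Let $A_0$ be any $H_+$-matrix, and let $A=A_0\otimes I_d$. With $\Omega=\operatorname{diag}(A)$, we have $J=|I-\operatorname{diag}(A_0)^{-1}A_0|$, so $A$ is a block $H_+$-matrix. Consider the obstacle

$$m_{x,a}(u)=\max_\alpha\min_\beta\bigl(l\,u_{x,b(x,a,\alpha,\beta)}-k(x,a,\alpha,\beta)\bigr).$$

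It describes an intervention $\alpha$ and an opposing response $\beta$, leading to regime $b$ at cost $k$. For $0\le l<1$ and rational data, Theorem 4.3(ii) gives the exact solution. For $l=1$, Theorem 4.3(iii) applies whenever a solution exists.

**Example 5.3.** Replacing the block $H_+$-condition by the ordinary one would, already for $d=3$, require solving arbitrary discounted turn-based games with two actions per state.

Take such a game, with rewards $f_{xk}$ and transition probabilities $p^k_{xy}$ for $k=1,2$. Put $l=(1+\gamma)/2$ and $M=\max|f_{xk}|/(l(1-\gamma))$. On blocks $(u_{x0},u_{x1},u_{x2})$, define

$$(Au+q)_{x0}=u_{x0}+M,\qquad (Au+q)_{xk}=u_{xk}-\frac1l\Bigl(f_{xk}+\gamma\sum_yp^k_{xy}u_{y0}\Bigr).$$

Let $m_{x1}=m_{x2}=-M$. Let $m_{x0}$ be $l\max(u_{x1},u_{x2})$ or $l\min(u_{x1},u_{x2})$, according to the owner of $x$.

Then $A$ is a strictly diagonally dominant $H_+$-matrix, and (3) holds. The ICP has a unique solution, because $\max(m(u),u-Au-q)$ is a maximum-norm contraction. Substitution shows that its coordinates $u_{x0}$ are the values of the game.

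**Remark 5.4.** Every stochastic game satisfies (19) with $n=1$. A bound polynomial in $d$ as well would therefore settle the general problem. We do not know whether the exponent of $n$ can be made independent of $d$, or whether a strongly polynomial algorithm exists for fixed $d$. Our bounds are worst-case estimates, and we report no numerical experiments.

## References

[1] A. Bensoussan, J.-L. Lions, Impulse Control and Quasi-Variational Inequalities, Gauthier-Villars, Paris (1984).

[2] J.-S. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, Math. Programming Study, 25 (1985) 13–27.

[3] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010) 917–933.

[4] B. Kumar, A. K. S. Sengar, Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review, arXiv:2611.23948 (2026).

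[5] J.-S. Pang, On the convergence of a basic iterative method for the implicit complementarity problem, J. Optim. Theory Appl., 37 (1982) 149–162.

[6] J.-T. Hong, C.-L. Li, Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems, Numer. Linear Algebra Appl., 23 (2016) 629–641.

[7] Y. Cao, A. Wang, Two-step modulus-based matrix splitting iteration methods for implicit complementarity problems, Numer. Algorithms (2019), doi:10.1007/s11075-019-00660-7.

[8] L. Jia, X. Wang, A generalized two-step modulus-based matrix splitting iteration method for implicit complementarity problems of $H_+$-matrices, Filomat, 33 (2019) 4875–4888.

[9] L. S. Shapley, Stochastic games, Proc. Natl. Acad. Sci. USA, 39 (1953) 1095–1100.

[10] A. Condon, The complexity of stochastic games, Inform. and Comput., 96 (1992) 203–224.

[11] T. D. Hansen, P. B. Miltersen, U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM, 60 (2013), Article 1.

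[12] T. Parthasarathy, T. E. S. Raghavan, An orderfield property for stochastic games when one player controls transition probabilities, J. Optim. Theory Appl., 33 (1981) 375–392.

[13] K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, E. P. Tsigaridas, Exact algorithms for solving stochastic games, Proc. STOC (2011).

[14] H. Gimbert, F. Horn, Simple stochastic games with few random vertices are easy to solve, Proc. FoSSaCS (2008).

[15] D. Auger, P. Coucheney, Y. Strozecki, Finding optimal strategies of almost acyclic simple stochastic games, Proc. TAMC (2014).

[16] S. Shellman, K. Sikorski, A recursive algorithm for the infinity-norm fixed point problem, J. Complexity, 19 (2003) 799–834.

[17] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proc. STOC (2024).

[18] H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

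[19] J. Edmonds, R. M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, J. ACM, 19 (1972) 248–264.

[20] D. G. Feingold, R. S. Varga, Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem, Pacific J. Math., 12 (1962) 1241–1250.

[21] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York (1970).

[22] Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, J. Complexity, 15 (1999) 200–213.

[23] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester (1986).

[24] D. Andersson, P. B. Miltersen, The complexity of solving stochastic games on graphs, Proc. ISAAC (2009).
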